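# A Short Proof of Geometric Convergence for Greedy Iterative Geodesic Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset is useful when a few weighted data points reproduce the full log-likelihood accurately. Campbell and Broderick (2018) proved that *greedy iterative geodesic ascent (GIGA)* builds coresets whose relative error is at most one and decays geometrically. Their proof first establishes a sublinear rate and then upgrades it through a delicate estimate near the optimum. We give a short, self-contained proof that needs neither stage. The normalized residual of GIGA always lies in one fixed closed hemisphere, and every direction in that hemisphere is positively correlated with some data vector. By compactness, each step after initialization contracts the error by a fixed factor. This proves the original theorem under the original hypotheses, with a purely geometric bound at every coreset size. An appendix recovers the finer constants of the original analysis.

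## 1. Introduction

Posterior sampling is expensive on large datasets because each likelihood evaluation touches every observation. Bayesian coresets (Huggins et al., 2016) lower this cost by substituting a sparse weighted sum for the full log-likelihood. When error is measured in a Hilbert norm, choosing the weights becomes a problem of nonnegative sparse approximation (Campbell and Broderick, 2019).

GIGA (Campbell and Broderick, 2018) solves this problem greedily on the unit sphere. The algorithm takes a few lines to state, but the proof of its geometric convergence is considerably longer. That proof uses four lemmas and two separate bounds on the progress of a step. The first bound yields sublinear convergence. The second, obtained by minimizing a ratio of radicals in two variables, takes over once the iterate is close to the target. Vahidian et al. (2020) extend the same lemmas to a variant with selection costs. We know of no simpler published proof.

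Here we prove the theorem (Theorem 3.1) from a single bound that is valid throughout the run. The bound comes from a sign argument and compactness (Lemma 3.3). One calculation in a plane then gives both the feasibility of a step and its exact progress (Lemma 3.4). The proof takes no derivatives, has no burn-in period, and assumes no result from earlier analyses.

## 2. Bayesian Coresets

### 2.1 Background

Let $\mathcal L_1,\dots,\mathcal L_N$ be the log-likelihoods of the observations, regarded as vectors in a real inner product space of any dimension. Write $\mathcal L=\sum_n\mathcal L_n$ and $\mathcal L(w)=\sum_n w_n\mathcal L_n$. A coreset of size $M$ is a feasible point of

$$
\min_{w\in\mathbb R^N}\ \|\mathcal L(w)-\mathcal L\|^2\qquad\text{s.t.}\quad w\ge0,\quad \|w\|_0\le M, \tag{1}
$$

where $\|w\|_0$ counts nonzero entries. Zero summands can be discarded, and $w=0$ is exact if $\mathcal L=0$. As in the original analysis, we therefore take $\mathcal L$ and all $\mathcal L_n$ to be nonzero, and set

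$$
\ell_n=\frac{\mathcal L_n}{\|\mathcal L_n\|},\qquad \ell=\frac{\mathcal L}{\|\mathcal L\|},\qquad V=\operatorname{span}(\ell_1,\dots,\ell_N).
$$

Our argument draws on several ideas from greedy approximation. Its model is the proof of Mallat and Zhang (1993) that matching pursuit converges geometrically in finite dimensions, where compactness bounds the best correlation with the residual away from zero. Locatello et al. (2017a) develop the corresponding constant as the *minimal intrinsic directional width*. For Frank–Wolfe, geometric convergence to an interior optimum is due to Guélat and Marcotte (1986); see also Beck and Teboulle (2004). Campbell and Broderick (2019) observed that this interiority is automatic for coresets, since every summand has positive weight in $\mathcal L$. Lemma 3.3 rests on the same fact. Finally, projecting onto the span of the current iterate and one new vector is the *free relaxation* step of Temlyakov (2008), and this is how we read the GIGA update.

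### 2.2 Alignment under Nonnegative Weights

The matching pursuit argument does not apply directly to (1), because a vector can be added only with positive weight. The relevant correlation with a unit direction $u$ is then $\max_n\langle u,\ell_n\rangle$, without absolute values, and this can be negative. For example, take orthonormal $\ell_n$ and $u=-\ell$. Locatello et al. (2017b) discuss this obstruction for general conic problems and obtain geometric rates by adding corrective steps.

Campbell and Broderick (2018) obtain a uniform positive bound for directions *orthogonal* to $\ell$. The residual direction reaches that equator only in the limit. They must therefore prove convergence by other means, and then transfer the bound from the equator to nearby directions. Our simplification is to work on the whole closed hemisphere

$$
S=\{u\in V:\ \|u\|=1,\ \langle u,\ell\rangle\ge0\}. \tag{2}
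$$

Positivity is just as easy to prove on $S$, and $S$ contains every residual direction from the start.

## 3. Greedy Iterative Geodesic Ascent (GIGA)

Algorithm 1 restates GIGA. We write $\operatorname{unit}(v)=v/\|v\|$, with $\operatorname{unit}(0)=0$, and $1_n$ for the $n$th coordinate vector. Ties are broken arbitrarily. As in the original analysis, iteration stops if the target $\ell$ is reached exactly, and the iterates are then held constant.

> **Algorithm 1: GIGA** (Campbell and Broderick, 2018)
>
> Set $w_0=0$, and write $x_t=\sum_n w_{tn}\ell_n$. For $t=0,\dots,M-1$:
>
> 1. Set $d_t=\operatorname{unit}(\ell-\langle\ell,x_t\rangle x_t)$ and $d_{tn}=\operatorname{unit}(\ell_n-\langle\ell_n,x_t\rangle x_t)$ for all $n$.
> 2. Choose $n_t\in\arg\max_n\langle d_t,d_{tn}\rangle$.
> 3. Set $\zeta_0=\langle\ell,\ell_{n_t}\rangle$, $\ \zeta_1=\langle\ell,x_t\rangle$, $\ \zeta_2=\langle\ell_{n_t},x_t\rangle$.
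> 4. Set $a=\zeta_1-\zeta_0\zeta_2$, $\ b=\zeta_0-\zeta_1\zeta_2$, $\ \gamma_t=b/(a+b)$.
> 5. Set $w_{t+1}=\dfrac{(1-\gamma_t)w_t+\gamma_t1_{n_t}}{\|(1-\gamma_t)x_t+\gamma_t\ell_{n_t}\|}$.
>
> Return the vector $w$ whose $n$th entry is $w_{Mn}\dfrac{\|\mathcal L\|}{\|\mathcal L_n\|}\langle x_M,\ell\rangle$.

**Theorem 3.1.** *There is $0<\nu<1$, depending only on $(\mathcal L_n)_{n=1}^N$, such that for every $M\ge1$ the output of Algorithm 1 satisfies*

$$
\|\mathcal L(w)-\mathcal L\|\le\eta\,\|\mathcal L\|\,\nu^{M-1},\qquad\text{where}\quad \eta=\sqrt{1-\Big(\max_n\langle\ell_n,\ell\rangle\Big)^2}\in[0,1].
$$

The main theorem of Campbell and Broderick (2018) is the bound $\eta\|\mathcal L\|\nu_M$ for a decreasing sequence $\nu_M\le1$ with $\nu_M=O(\nu^M)$. Theorem 3.1 gives it with $\nu_M=\nu^{M-1}$. Their corollary follows as well.

**Corollary 3.2.** *The output of Algorithm 1 is feasible for (1), and its error is at most $\|\mathcal L\|$.*

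Section 3.1 proves the hemisphere bound, Sections 3.2 and 3.3 apply it to the iterations, and Section 3.4 concludes. Throughout, we track the squared error and the alignment of the selected point,

$$
J_t=1-\langle\ell,x_t\rangle^2,\qquad g_t=\langle d_t,d_{tn_t}\rangle .
$$

### 3.1 Alignment on the Hemisphere

**Lemma 3.3.** *The constant $\delta=\min_{u\in S}\max_n\langle u,\ell_n\rangle$ is positive.*

*Proof.* Let $u\in S$. The numbers $\langle u,\mathcal L_n\rangle$ are not all zero, since $0\ne u\in V$. Their sum $\langle u,\mathcal L\rangle$ is nonnegative, so one of them is positive. Thus $\max_n\langle u,\ell_n\rangle$ is a positive continuous function on $S$, and $S$ is compact because $\dim V\le N$. ∎

### 3.2 Initialization

At $t=0$ we have $x_0=0$, so $d_0=\ell$ and $d_{0n}=\ell_n$. Hence $a=0$ and $b=\max_n\langle\ell,\ell_n\rangle$, which is positive by Lemma 3.3 with $u=\ell$. It follows that $\gamma_0=1$, $w_1=1_{n_0}$ and $J_1=\eta^2$. In particular, the following invariant holds at $t=1$:

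$$
w_t\ge0,\qquad\|x_t\|=1,\qquad\langle\ell,x_t\rangle\ge\max_n\langle\ell,\ell_n\rangle>0. \tag{3}
$$

### 3.3 Selection and Reweighting

The error recursion in the next lemma appears in Campbell and Broderick (2018). We derive it directly from the update, together with the uniform bound $g_t\ge\delta$.

**Lemma 3.4.** *Suppose that (3) holds at time $t$ and $x_t\ne\ell$. Then the step is well defined, (3) holds at time $t+1$, and*

$$
J_{t+1}=(1-g_t^2)\,J_t\le(1-\delta^2)\,J_t .
$$

*Proof.* By hypothesis $J_t>0$. Splitting $\ell$ and $\ell_{n_t}$ into components along and orthogonal to $x_t$ gives

$$
\ell=\zeta_1x_t+\sqrt{J_t}\,d_t,\qquad \ell_{n_t}=\zeta_2x_t+\rho\,d_{tn_t},\qquad\rho=\sqrt{1-\zeta_2^2}. \tag{4}
$$

Since $\langle d_t,\ell\rangle=\sqrt{J_t}>0$, we have $d_t\in S$. Passing from $\ell_n$ to $d_{tn}$ removes a component orthogonal to $d_t$ and divides by a length at most one, which cannot decrease a positive inner product with $d_t$. Lemma 3.3 therefore gives

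$$
g_t\ge\max_n\langle d_t,\ell_n\rangle\ge\delta>0. \tag{5}
$$

In particular $d_{tn_t}\neq0$, so $\rho>0$. Now (4) and (3) give, respectively,

$$
b=\rho\,g_t\sqrt{J_t}>0,\qquad a-b=(\zeta_1-\zeta_0)(1+\zeta_2)\ge0 .
$$

Thus $0<\gamma_t\le\frac12$, and $(1-\gamma_t)x_t+\gamma_t\ell_{n_t}$ is a positive multiple of $ax_t+b\,\ell_{n_t}$. Using (4) and $a+b\zeta_2=\rho^2\zeta_1$, we find

$$
ax_t+b\,\ell_{n_t}=\rho^2p,\qquad\text{where}\quad p=\zeta_1x_t+g_t\sqrt{J_t}\,d_{tn_t}\neq0 .
$$

So the step is well defined, $w_{t+1}\ge0$, and $x_{t+1}=p/\|p\|$. By (4), $p$ is the orthogonal projection of $\ell$ onto the span of the orthonormal pair $x_t,d_{tn_t}$. Hence

$$
\langle\ell,x_{t+1}\rangle=\|p\|=\sqrt{\zeta_1^2+g_t^2J_t}\ \ge\ \zeta_1 .
$$

This gives (3) at time $t+1$ and $J_{t+1}=(1-g_t^2)J_t$. The inequality follows from (5). ∎

### 3.4 Output and Convergence Guarantee

*Proof of Theorem 3.1 and Corollary 3.2.* Since $\delta>0$, we can fix $\nu\in(0,1)$ with $\nu^2\ge1-\delta^2$. By Section 3.2, Lemma 3.4 and induction, (3) holds at time $M$ and $J_M\le\eta^2\nu^{2(M-1)}$. This includes early termination, where $J_M=0$. The returned weights satisfy $\mathcal L(w)=\|\mathcal L\|\langle x_M,\ell\rangle x_M$, so

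$$
\|\mathcal L(w)-\mathcal L\|=\|\mathcal L\|\sqrt{J_M}\le\eta\,\|\mathcal L\|\,\nu^{M-1}\le\|\mathcal L\| .
$$

They are nonnegative by (3), and $\|w\|_0\le M$ because each step adds at most one index. ∎

## 4. Conclusion

The geometric convergence of GIGA follows from two facts. Optimal scaling keeps the residual direction in the hemisphere centered at $\ell$. Because $\mathcal L$ is the sum of all the data vectors, every direction in that hemisphere is positively correlated with one of them. Together these facts give a contraction at every step, so the early and late iterations need no separate treatment.

## Appendix A. Additional Results

The proof of Theorem 3.1 uses nothing in this appendix. Here we make its rate computable, and we recover the constants that appear inside the original proof.

### A.1 A computable rate

Let $\sigma=\sum_n\|\mathcal L_n\|$ and $q_n=\|\mathcal L_n\|/\sigma$. The following argument adapts the proof of the variance bound of Bhatia and Davis (2000).

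**Proposition A.1.** *The constant $\delta$ is at least the smallest positive eigenvalue $\lambda$ of the matrix $\big(\sqrt{q_iq_j}\,\langle\ell_i,\ell_j\rangle\big)_{i,j=1}^N$.*

*Proof.* The matrix equals $AA^*$ for the injective map $A:V\to\mathbb R^N$ given by $Au=(\sqrt{q_n}\langle u,\ell_n\rangle)_n$. So $\lambda$ is the smallest eigenvalue of $A^*A$. For $u\in S$, put $c_n=\langle u,\ell_n\rangle$ and $m=\max_nc_n\le1$. Averaging the inequalities $(m-c_n)(1+c_n)\ge0$ with weights $q_n$ gives

$$
\lambda\le\|Au\|^2=\sum_nq_nc_n^2\le m-(1-m)\frac{\langle u,\mathcal L\rangle}{\sigma}\le m .\qquad∎
$$

### A.2 The constants of the original analysis

Assume $\dim V\ge2$, since otherwise $\eta=0$. Put $d_{\infty n}=\operatorname{unit}(\ell_n-\langle\ell_n,\ell\rangle\ell)$. Campbell and Broderick (2018, Section 3.5) use the constants

$$
\begin{aligned}
\tau^{-1}&=\min\Big\{\|s\|_1:\ s\ge0,\ \textstyle\sum_ns_n\ell_n=\ell\Big\},\\
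\epsilon&=\min\Big\{\max_n\langle-d,d_{\infty n}\rangle:\ d\in\operatorname{cone}(d_{\infty1},\dots,d_{\infty N}),\ \|d\|=1\Big\},\\
\beta&=\min\big(\{0\}\cup\{\langle\ell_n,\ell\rangle:\ell_n\ne-\ell\}\big).
\end{aligned}
$$

The choice $s_n=\|\mathcal L_n\|/\|\mathcal L\|$ shows that $\tau\ge\|\mathcal L\|/\sigma$. Each $-d$ above lies in $S$ and is orthogonal to $\ell$, so the reasoning of (5) shows that $\epsilon\ge\delta>0$. For $z\in[0,1]$, define

$$
h(z)=\epsilon\sqrt{1-z}+\frac{\beta}{\sqrt{1-\beta^2}}\sqrt z,\qquad f(z)=\frac{h(z)}{\sqrt{h(z)^2+1-\epsilon^2}} .
$$

The function $h$ is decreasing, since $-1<\beta\le0$. Multiplying the numerator and denominator of $f$ by $\sqrt{1-\beta^2}$ gives the function $f$ of the original paper. It is informative only where $h>0$.

Parts (i) and (ii) below are the estimates from which the original sequence $\nu_M$ is assembled, taking $z=B(t)$, and the proof of (i) is essentially the original one. Part (iii) is the original asymptotic rate $\sqrt{1-\epsilon^2}$ for the error.

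**Proposition A.2.** *For $t\ge1$, the iterates satisfy the following.*

*(i) If $J_t>0$, then $g_t\ge\tau\sqrt{J_t}$. In all cases, $J_t\le B(t):=J_1/\big(1+\tau^2J_1(t-1)\big)$.*

*(ii) If $0<J_t\le z\le1$ and $h(z)>0$, then $g_t\ge f(z)$.*

*(iii) If $\epsilon<1$, then $J_t=O\big((1-\epsilon^2)^t\big)$. If $\epsilon=1$, then $J_t=0$ for all large $t$.*

*Proof.* (i) For a minimizer $s$ in the definition of $\tau$, (5) gives

$$
\sqrt{J_t}=\langle d_t,\ell\rangle=\sum_ns_n\langle d_t,\ell_n\rangle\le g_t/\tau .
$$

As long as $J_{t+1}>0$, Lemma 3.4 then yields $1/J_{t+1}\ge(1+g_t^2)/J_t\ge1/J_t+\tau^2$. Summing gives the bound $B(t)$.

(ii) Write $x_t=\sqrt{1-J_t}\,\ell+\sqrt{J_t}\,d$, with $d$ a unit vector orthogonal to $\ell$. Then $d_t=\sqrt{J_t}\,\ell-\sqrt{1-J_t}\,d$. Since $w_t\ge0$, the vector $d$ lies in the cone generated by the $d_{\infty n}$, so some $n$ has $e:=\langle-d,d_{\infty n}\rangle\ge\epsilon$. For this $n$ we have $\ell_n\ne\pm\ell$, and $\ell_n$ is a positive multiple of

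$$
v=k\ell+d_{\infty n},\qquad k=\frac{\langle\ell_n,\ell\rangle}{\sqrt{1-\langle\ell_n,\ell\rangle^2}}\ge\frac{\beta}{\sqrt{1-\beta^2}} .
$$

The component of $v$ along $d_t$ is $H=e\sqrt{1-J_t}+k\sqrt{J_t}\ge h(J_t)\ge h(z)>0$. Its component orthogonal to $\operatorname{span}(x_t,d_t)=\operatorname{span}(\ell,d)$ has squared length $1-e^2$. Therefore

$$
g_t\ge\langle d_t,d_{tn}\rangle=\frac{H}{\sqrt{H^2+1-e^2}}\ge f(z).
$$

(iii) Suppose $J_t>0$ for all $t$, as otherwise there is nothing to prove. Theorem 3.1 gives $\sum_t\sqrt{J_t}<\infty$. In particular $h(J_t)=\epsilon+O(\sqrt{J_t})$ is positive for large $t$. For such $t$, Lemma 3.4 and (ii) give

$$
\frac{J_{t+1}}{J_t}\le\frac{1-\epsilon^2}{h(J_t)^2+1-\epsilon^2}=(1-\epsilon^2)\big(1+O(\sqrt{J_t})\big).
$$

If $\epsilon=1$, this contradicts $J_{t+1}>0$. If $\epsilon<1$, summability bounds the product of the factors $1+O(\sqrt{J_t})$, and the claim follows. ∎
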